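# The Exact Window of Iterations in Which Boosted Nearest Neighbors Estimate Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting the $k$-nearest neighbor rule has been proposed as a way to estimate class probabilities without the overfitting that affects boosted trees. We determine when this works. Consider $m$ examples in $\mathbb R^d$, $d\ge2$, with $k\to\infty$ and $k/m\to0$, and run the greedy algorithm UNN for $T$ iterations. Steps are exact for the squared loss, and damped by any fixed positive amount for other smooth losses. For every nondegenerate distribution with an almost everywhere continuous density, the estimated posteriors are consistent **if and only if** $m/k\ll T\ll mk^{1/d}$. Sufficiency holds for every density, and no weak learning assumption is used. We also prove that no leveraged nearest neighbor rule, however trained, can overfit benignly. In particular, the rule that minimizes the surrogate risk is inconsistent, whereas the untuned choice $T=m$ is consistent.

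## 1 Introduction

A boosting algorithm outputs a real-valued function $h$. Its sign predicts a label, and a link function $F$ turns its value into an estimated posterior:

$$\hat p(x)=F(h(x)).\tag{1}$$

The two outputs react differently to long training. Boosted trees may keep classifying well long after their estimates (1) have drifted towards $0$ and $1$ [4].

D'Ambrosio, Nock, Bel Haj Ali, Nielsen and Barlaud [1] suggested that nearest neighbors escape this problem. They study UNN [2], which learns one voting weight per example in the $k$-NN rule. They bound its rate of convergence on the sample under a weak learning assumption. In simulations with up to $10m$ iterations they find essentially no overfitting of posteriors, and they attribute this to the fact that neighborhoods stay fixed during boosting. They leave open whether the estimates approach the true posteriors at new observations, and for which $T$. A follow-up [3] develops a Newton variant. As we recall, it also gives sufficient conditions for consistent classification. We know of no necessary condition in this line of work.

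The general theory of boosting does not settle the question. It gives sufficient stopping rules [6, 7], typically $T=m^a$ with $a<1$ [8, 9], for a base class that does not depend on the sample. Known lower bounds for linear predictors that fit noise [10, 11] concern the squared error and features independent of the sample; see also [12] for $\ell_2$-boosting at interpolation. In UNN, every feature depends on the whole sample. Moreover, the link is bounded, so a large squared error of $h$ does not imply a large error of $\hat p$.

We establish three results.

1. UNN is consistent when $Tk/m\to\infty$ and $T/(mk^{1/d})\to0$, for every density and every measurable posterior.
2. Both conditions are necessary for each individual nondegenerate distribution with an almost everywhere continuous density. There is no logarithmic gap (Theorem 4 and Corollary 1).
3. A leveraged rule whose training risk stays below the Bayes surrogate risk by a constant is inconsistent, whatever its coefficients (Theorem 1). This applies to the optimum that UNN is designed to reach (Corollary 2).

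The proofs rest on a property of nearest neighbors. Take a cell that holds a small constant fraction of $k$ examples. All of them are neighbors of every point of the cell, so the features restricted to the cell do not depend on where these examples lie. This restores independence between the features and the data.

Section 2 gives definitions. Section 3 studies arbitrary leveraged rules, and Section 4 turns to boosting. Sections 5 and 6 discuss the results and conclude.

## 2 Definitions

### 2.1 Posteriors and consistency

We treat two classes. Multiclass UNN works one-versus-all, so the results apply to each class separately.

The sample $\mathcal S=\{(x_i,y_i)\}_{i\le m}$ is drawn i.i.d. from a distribution $\mathcal D$ on $\mathbb R^d\times\{-1,1\}$, with $d\ge2$. The law $\mu$ of the observations has a density $f$, and the posterior is $p(x)\doteq\Pr[y=1\mid x]$. Throughout, $k$ satisfies Stone's conditions [5]:

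$$k\to\infty,\qquad \kappa\doteq k/m\to0 .$$

An estimator $\hat p$ is *consistent* if $\mathbf E\int|\hat p-p|\,d\mu\to0$. Limits are taken as $m\to\infty$, and all statements remain valid along subsequences of sample sizes.

We write $|\cdot|$ for the Euclidean norm, $B(x,t)$ for a closed ball, and $v_d$ for the volume of the unit ball. The letter $X$ denotes a draw from $\mu$ independent of everything else. Positive constants $c,C$ do not depend on $m$ and may change from line to line.

### 2.2 Losses, links and risks

As in the main theorem of [1], the loss is strictly convex and smooth. Precisely, $\psi:\mathbb R\to[0,\infty)$ is strictly convex, $\psi'(0)<0$, and $\psi'$ is $\omega$-Lipschitz. This covers the squared, logistic and Matsushita losses.

Let $b\doteq\sup\{u:\psi'(u)<0\}\in(0,\infty]$. The link is

$$F(u)\doteq\frac{\psi'(-u)}{\psi'(u)+\psi'(-u)}\qquad(|u|<b),$$

extended by $0$ and $1$ when $b$ is finite. It is continuous, it maps $(-b,b)$ onto $(0,1)$ in a strictly increasing way, and $F(-u)=1-F(u)$. The conditional risk, its infimum and the *Bayes surrogate risk* are

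$$L_q(u)\doteq q\psi(u)+(1-q)\psi(-u),\qquad H(q)\doteq\inf_uL_q(u),\qquad \varepsilon^*\doteq\int H(p)\,d\mu .$$

For $0<M<b$, let $[u]$ denote $u$ clipped to $[-M,M]$. Put $\eta_M\doteq\psi(M)-\inf\psi+1-F(M)$, which tends to $0$ as $M\uparrow b$.

**Lemma 1.** *For all $u$ and all $q\in[0,1]$, we have $\psi([u])\le\psi(u)+\eta_M$, $\;|F([u])-F(u)|\le\eta_M$, and*

$$L_q(u)-H(q)\ge\frac{\psi'(0)^2}{2\omega}\,(F(u)-q)^2 .$$

*Proof.* The first two bounds hold because $\psi$ decreases on $(-\infty,b)$ and $F$ is monotone. For $|u|<b$,

$$L_q'(u)=\big(|\psi'(u)|+|\psi'(-u)|\big)(F(u)-q).$$

For $u\ge b$ we have $L'_q(u)\ge(1-q)|\psi'(0)|$, and the case $u\le-b$ is symmetric. So $|L_q'|\ge|\psi'(0)|\,|F-q|$ everywhere. A gradient step with step size $1/\omega$ shows that $L_q(u)-H(q)\ge L_q'(u)^2/(2\omega)$. □

### 2.3 Leveraged nearest neighbor rules

Let $r_k(z)$ be the distance from $z$ to its $k$-th nearest point among $x_1,\dots,x_m$. This is a $1$-Lipschitz function of $z$. An example counts among its own neighbors. A *leveraged rule* is

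$$h_\alpha\doteq\sum_{j=1}^m\alpha_jg_j,\qquad g_j(z)\doteq \mathrm I\big[|z-x_j|\le r_k(z)\big].$$

The label $y_j$ that appears in the notation of [1] is absorbed into $\alpha_j$. Almost surely, exactly $k$ of the $g_j$ equal $1$ at each $x_i$ and at almost every other point. The training risk and the estimation error are

$$\varepsilon_{\mathcal S}(\alpha)\doteq\frac1m\sum_i\psi(y_ih_\alpha(x_i)),\qquad \mathrm{err}(\alpha)\doteq\int|F(h_\alpha)-p|\,d\mu .$$

Let $A$ be the matrix with entries $A_{ij}=g_j(x_i)$, and let $n_j\doteq\sum_iA_{ij}\ge1$. Since $\sum_jn_j=mk$,

$$\|\alpha\|\doteq\sum_j\sqrt{n_j/m}\;|\alpha_j|\le\sqrt k\,|\alpha| .\tag{2}$$

## 3 Leveraged rules and the consistent estimation of posteriors

In this section, $\alpha$ may depend on the sample in any measurable way.

### 3.1 Cells of mutual neighbors

Call $x$ *regular* if $f(x)>0$ and $x$ is a Lebesgue point of both $f$ and $fp$. Then $\mu$-almost every point is regular. For such a point, put $r=r(x)\doteq(\kappa/(v_df(x)))^{1/d}$. For each fixed $t$,

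$$\int_{B(x,tr)}\big(|f-f(x)|+|p-p(x)|f\big)\,dz=o(\kappa).\tag{3}$$

**Lemma 2.** *Let $x$ be regular. Then $\sup_{B(x,10r)}|r_k/r-1|\to0$ in probability. With probability tending to $1$, every $j$ with $x_j\in B(x,5r)$ satisfies $n_j\ge4^{-d}k/2$, and $g_j=0$ outside $B(x_j,2r)$.*

*Proof.* Fix $z$ and $t$. By (3), the number of observations in $B(x+rz,tr)$ is binomial with mean $(t^d+o(1))k$, so it equals $(t^d+o_P(1))k$. Thus $r_k(x+rz)/r\to1$ in probability, and the Lipschitz property makes the convergence uniform.

Suppose now that $r/2<r_k<2r$ on $B(x,10r)$. Then $g_j=1$ on $B(x_j,r/2)$. This ball contains a member of a finite family of balls $B(x+rz,r/4)$ whose parameters $z$ are fixed. This gives the bound on $n_j$.

If $|z-x_j|>2r$, let $z'$ be the point of the segment $[x_j,z]$ at distance $2r$ from $x_j$. At least $k$ observations are at distance less than $2r$ from $z'$. All of them are strictly closer to $z$ than $x_j$ is, so $g_j(z)=0$. □

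Fix $\theta>0$ and partition $\mathbb R^d$ into cubes of side $\theta\kappa^{1/d}$, called *cells*. Let $Q(x)$ be the cell containing $x$. Let $\mathcal X_\theta$ be the set of regular points with $\operatorname{diam}Q(x)\le r(x)/4$. This set does not depend on $m$, and $\mu(\mathcal X_\theta)\to1$ as $\theta\to0$.

For a cell $Q$, let $N_Q$ be the number of examples in $Q$. Let $\hat{\mathbf E}_Q$ denote the average over these examples (zero if there are none), and $\mathbf E_Q$ the integral under $\mathcal D(\cdot\mid Q)$. Let $\mathcal G_Q$ be the $\sigma$-field generated by the set $\{i:x_i\in Q\}$ and by the examples outside $Q$. Given $\mathcal G_Q$, the examples in $Q$ are i.i.d. with law $\mathcal D(\cdot\mid Q)$.

**Lemma 3.** *Let $x\in\mathcal X_\theta$ and $Q=Q(x)$. There is an event $\Omega\in\mathcal G_Q$, of probability tending to $1$, on which:*

*(i) $N_Q\ge f(x)\theta^dk/2$;*

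*(ii) the restrictions of $g_1,\dots,g_m$ to $Q$ are determined by $\mathcal G_Q$;*

*(iii) at most $4^dk$ of these restrictions are nonzero, and each nonzero one has $x_j\in B(x,3r)$.*

*Proof.* Let $\Omega$ be the event that (i) holds and that $B(x,r/2)$, $B(x,2r)$ and $B(x,3r)$ contain respectively fewer than $k$, at least $k$, and at most $4^dk$ observations. Its probability tends to $1$ by (3). It belongs to $\mathcal G_Q$ because the three balls contain $Q$.

For $z\in Q$ we have $Q\subset B(z,r/4)\subset B(x,r/2)$. On $\Omega$, therefore, $r/4<r_k(z)\le9r/4$, which gives (iii). Also, $g_j(z)=1$ whenever $x_j\in Q$, and $r_k(z)$ is the distance from $z$ to its $(k-N_Q)$-th nearest observation outside $Q$. This gives (ii). □

The next lemma passes from single cells to the whole space.

**Lemma 4.** *We have $\mathbf E\sum_Q|N_Q/m-\mu(Q)|\to0$. Suppose that random variables $Z_Q\in[0,C]$ satisfy $Z_{Q(X)}\mathrm I[X\in\mathcal X_\theta]\to0$ in probability. Then $\mathbf E\sum_Q\mu(Q)Z_Q$ and $\mathbf E\sum_Q(N_Q/m)Z_Q$ both have upper limit at most $C\mu(\mathcal X_\theta^c)$.*

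*Proof.* The first expectation equals

$$2\sum_Q\mathbf E\,(\mu(Q)-N_Q/m)_+\le2\int\min\big\{1,(m\mu(Q(x)))^{-1/2}\big\}\,d\mu(x).$$

It tends to $0$ because $m\mu(Q(x))\sim f(x)\theta^dk$ at regular points. The rest follows from $\mathbf E\sum_Q\mu(Q)Z_Q=\mathbf EZ_{Q(X)}$. □

### 3.2 Overfitting is never benign

A cell carries more features than examples, so uniform convergence over all rules is not available. We use a substitute: in a space of dimension $O(N)$, a function that is small in probability cannot correlate with the noise of $N$ labels. The bounds of [10, 11] are in the same spirit but require smallness in $L^2$.

**Lemma 5.** *Fix $K,\epsilon>0$ and a bounded, monotone, Lipschitz function $\Phi$. There exist $\delta>0$ and $N_0$ with the following property. Let $(z_i,\xi_i)_{i\le N}$ be i.i.d., with $N\ge N_0$, $z_i\sim\nu$, $|\xi_i|\le1$ and $\mathbf E[\xi_i\mid z_i]=0$. Let $V$ be a linear space of measurable functions with $\dim V\le KN$. Then*

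$$\mathbf E\sup\Big\{\Big|\frac1N\sum_i\xi_i\Phi(v(z_i))\Big|:\ v\in V,\ \nu(|v|>\delta)\le\delta^2\Big\}\le\epsilon .$$

*Proof.* Scale $\Phi$ so that it is $1$-Lipschitz and $|\Phi|\le1$. Let $L\ge2$ be an integer and put $\delta=L^{-2}$. Draw $LN$ further independent points from $\nu$. Let $V'$ be the set of $v\in V$ such that $|v|>\delta$ at no more than $N/L$ of the new points. By Markov's inequality, each $v$ in the supremum belongs to $V'$ with probability at least $1-\delta$. Up to a factor $(1-\delta)^{-1}\le2$, it thus suffices to bound the expected supremum over $V'$.

Let $P$ be the orthogonal projector of $\mathbb R^{N+LN}$ onto the evaluation vectors of $V$. Write its first $N$ rows as $(P_0\ \ P_1)$, with $P_0$ square. The points are exchangeable and $\operatorname{tr}P\le KN$, so $\mathbf E\operatorname{tr}P_0\le KN/L$.

Let $U$ be spanned by the eigenvectors of $P_0$ with eigenvalue above $1/2$. Then $\dim U\le2\operatorname{tr}P_0\le N/\sqrt L$, except with probability at most $2K/\sqrt L$. Let $\Theta$ equal $(I-P_0)^{-1}$ on $U^\perp$ and $0$ on $U$. Its operator norm is at most $2$.

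Let $(u,u')$ be the evaluation vector of some $v\in V'$. It is fixed by $P$, so $(I-P_0)u=P_1u'$, and hence $u-\Theta P_1u'\in U$. The entries of $u'$ are at most $\delta$ in absolute value outside a set $Z$ of at most $N/L$ indices. Thus $u$ lies within distance $2\delta\sqrt{LN}$ of the space

$$U_Z\doteq U+\Theta P_1\mathbb R^Z,\qquad\dim U_Z\le2N/\sqrt L .$$

There are at most $(eL^2)^{N/L}$ possible sets $Z$.

Replace $u$ by its projection on $U_Z$, and round each $\Phi(u_i)$ down to a multiple of $1/L$. This changes the average by at most $3/L$. Since $\Phi$ is monotone, the rounded vector is determined by $2LN$ affine inequalities on $U_Z$. By Sauer's lemma, it takes at most $(eL^{3/2})^{2N/\sqrt L}$ values for each $Z$.

The resulting finite set of vectors depends only on the points. Conditionally on the points, Hoeffding's maximal inequality applies. The expected supremum over $V'$ is therefore at most

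$$\frac{2K}{\sqrt L}+\frac3L+C\sqrt{\frac{\ln L}{\sqrt L}+\frac1N}.$$

Take $L$ and $N_0$ large. □

**Theorem 1.** *If $\mathbf E\,\mathrm{err}(\alpha)\to0$, then $\liminf\mathbf E\,\varepsilon_{\mathcal S}(\alpha)\ge\varepsilon^*$.*

*Proof.* Fix $M<b$ and $\theta>0$. Put $\xi_i=\mathrm I[y_i=1]-p(x_i)$ and $\Phi(u)=\psi([u])-\psi(-[u])$. The function $\Phi$ is bounded, monotone and Lipschitz, and

$$\psi(y_iu)+\eta_M\ge\psi(y_i[u])=L_{p(x_i)}([u])+\xi_i\Phi(u).$$

With $Z_Q\doteq|\hat{\mathbf E}_Q\,\xi\,\Phi(h_\alpha)|$, it follows that

$$\mathbf E\,\varepsilon_{\mathcal S}(\alpha)\ge\varepsilon^*-\eta_M-\mathbf E\sum_Q(N_Q/m)Z_Q .\tag{4}$$

The function $e_m(x)\doteq\mathbf E\,\mathbf E_{Q(x)}|F(h_\alpha)-p|$ has $\mu$-integral $\mathbf E\,\mathrm{err}(\alpha)\to0$. Pass to a subsequence that attains the lower limit in the theorem and along which $e_m\to0$ almost everywhere. Fix $x\in\mathcal X_\theta$ with $e_m(x)\to0$, and let $Q=Q(x)$. We claim that $\mathbf EZ_Q\to0$.

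If $p(x)\in\{0,1\}$, then $\mathbf EZ_Q\le C\,\mathbf E_Q[p(1-p)]\to0$ by (3).

Otherwise, write $p(x)=F(u)$ with $|u|<b$. By (3), $\mathbf E_Q|F(h_\alpha)-F(u)|\to0$ in probability. The link is monotone and increases strictly near $u$. So for each fixed $\delta$, with probability tending to $1$,

$$\mu\big(|h_\alpha-u|>\delta\mid Q\big)\le\delta^2 .$$

On $Q$, the function $h_\alpha-u$ belongs to the span $V$ of the constants and the $g_j$. On the event $\Omega$ of Lemma 3, this space is determined by $\mathcal G_Q$, and $\dim V\le KN_Q$ for a constant $K=K(x,\theta)$. Apply Lemma 5 conditionally on $\mathcal G_Q$, with the function $\Phi(u+\cdot)$. It gives $\limsup\mathbf EZ_Q\le\epsilon$ for every $\epsilon>0$, which proves the claim.

By Lemma 4 and (4), the lower limit is at least $\varepsilon^*-\eta_M-\sup|\Phi|\cdot\mu(\mathcal X_\theta^c)$. Let $\theta\to0$ and then $M\uparrow b$. □

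### 3.3 Below the critical norm

The next two subsections show that fitting noise becomes possible precisely when $\|\alpha\|^2$ reaches the order $mk^{1/d}$. We first convert global bounds into local ones.

**Lemma 6.** *Let $\sigma$ be a random measure on $\mathbb R^d$, independent of $X$, with $\mathbf E\sigma(\mathbb R^d)\le s_m$. Then $\sigma(B(X,5r(X)))=O_P(\kappa s_m)$. In particular, if $\|\alpha\|\le R_m$ for a deterministic $R_m$, then*

$$\ell(X)\doteq\sum_{j:\,x_j\in B(X,5r(X))}|\alpha_j|=O_P(\sqrt\kappa\,R_m).$$

*Proof.* For any $z$, the probability that both $1/K\le f(X)\le K$ and $z\in B(X,5r(X))$ is at most $5^dK^2\kappa$. Fubini's theorem and Markov's inequality give the first claim, since $K$ can be taken arbitrarily large. For the second claim, put mass $\sqrt{n_j/m}\,|\alpha_j|$ at each $x_j$ and use the lower bound on $n_j$ from Lemma 2. □

**Theorem 2.** *Suppose that $\|\alpha\|\le R_m$, where $R_m^2=o(mk^{1/d})$ is deterministic, and that $\limsup\mathbf E\,\varepsilon_{\mathcal S}(\alpha)\le\varepsilon^*$. Then $\mathbf E\,\mathrm{err}(\alpha)\to0$.*

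*Proof.* We use three known facts, in which $\nu$ is the uniform measure on a finite set and $0<t<1$. Entropy bounds for convex hulls have been used for boosting before, for example in [13].

- Any $n$ balls in $\mathbb R^d$ produce at most $Cn^d$ membership patterns [15, Ch. 5].
- A family of $\{0,1\}$-valued functions with at most $Cn^d$ traces on any $n$ points has a $t$-net in $L^2(\nu)$ of size at most $C't^{-2d}$. This is Haussler's packing lemma [14; 15, Lemma 5.14].
- If a family of functions bounded by $1$ has such nets for all $t$, then its convex hull has $t$-nets in $L^2(\nu)$ whose size has logarithm at most $C''t^{-2d/(d+1)}$ [16, Theorem 2.6.9].

The constants do not depend on $\nu$.

We have $\kappa R_m^2=o(k^{(d+1)/d})$. By Lemma 6, there is a deterministic sequence $\ell_m\to\infty$ with $\ell_m^2=o(k^{(d+1)/d})$ and $\Pr[\ell(X)\le\ell_m]\to1$.

Fix $M<b$, $\theta>0$ and $x\in\mathcal X_\theta$. Let $Q=Q(x)$, condition on $\mathcal G_Q$, and assume that $\Omega$ holds. By Lemma 3, the convex hull $\mathcal F$ of the functions $\pm g_j|_Q$ is now a fixed class, and $h_\alpha|_Q\in\ell_m\mathcal F$ whenever $\ell(x)\le\ell_m$.

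The trace of $g_j$ on points $z_1,\dots,z_n$ records which of the balls $B(z_l,r_k(z_l))$ contain $x_j$. So the three facts apply. For fixed $t$, the class $\ell_m\mathcal F$ has empirical $t$-nets whose size has logarithm at most

$$C(\ell_m/t)^{2d/(d+1)}=o(k).$$

The function $u\mapsto\psi(y[u])$ is bounded and Lipschitz. Symmetrization and Hoeffding's maximal inequality therefore give

$$\mathbf E\Big[\sup_{h\in\ell_m\mathcal F}\big|(\mathbf E_Q-\hat{\mathbf E}_Q)\,\psi(y[h])\big|\ \Big|\ \mathcal G_Q\Big]\le C\Big(t+\sqrt{o(k)/N_Q}\Big).$$

Since $N_Q\ge ck$ and $t$ is arbitrary, the left side tends to $0$.

Hence $Z_Q\doteq|(\mathbf E_Q-\hat{\mathbf E}_Q)\psi(y[h_\alpha])|$ satisfies the hypothesis of Lemma 4. Letting $\theta\to0$, we obtain

$$\mathbf E\Big|\int L_p([h_\alpha])\,d\mu-\frac1m\sum_i\psi(y_i[h_\alpha(x_i)])\Big|\to0 .$$

Thus $\limsup\mathbf E\int L_p([h_\alpha])\,d\mu\le\varepsilon^*+\eta_M$. Lemma 1 yields

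$$\limsup\mathbf E\,\mathrm{err}(\alpha)\le\eta_M+\sqrt{2\omega\eta_M}\,/\,|\psi'(0)| .$$

Let $M\uparrow b$. □

### 3.4 At the critical norm

For the converse, we show that a constant fraction of the singular values of $A$ are at least $\sqrt D$, where

$$D\doteq k^{1-1/d}.$$

This exponent is familiar from geometric discrepancy [17, 18]. The next lemma follows the Fourier approach of Beck [17], but allows the radii to vary.

**Lemma 7.** *Let $0<w\le1$. Consider balls $B_l=B(z_l,\rho_l)$ with $|z_l|\le1/4$ and $\rho_l\in[1/2,2]$. Suppose that $|z_l-z_{l'}|\ge w$ and $|\rho_l-\rho_{l'}|\le|z_l-z_{l'}|/2$ for $l\ne l'$. Then, for all real $u_l$ and some $c=c(d)>0$,*

$$\int\Big(\sum_lu_l1_{B_l}\Big)^2dz\ge c\,w\sum_lu_l^2 .$$

*Proof.* The Fourier transform of the unit ball is $(2\pi)^{d/2}|\xi|^{-d/2}J_{d/2}(|\xi|)$. By the standard asymptotics of Bessel functions [21, Ch. VIII], for $|\xi|\ge1$ it equals

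$$|\xi|^{-(d+1)/2}\sum_\pm e^{\pm i|\xi|}s_\pm(|\xi|),$$

where $|s_\pm^{(n)}(t)|\le C_nt^{-n}$ for all $n\ge0$, and $|s_\pm(t)|$ has a positive limit as $t\to\infty$.

Fix a smooth nonzero function $\chi$ with values in $[0,1]$, supported in $\{2<|\xi|<3\}$. Put $R=K/w$, with $K\ge1$ to be chosen. By Plancherel's theorem, it suffices to bound from below the Hermitian matrix

$$\Gamma_{ll'}=\int\chi(\xi/R)\,\widehat{1_{B_l}}(\xi)\,\overline{\widehat{1_{B_{l'}}}(\xi)}\,d\xi .$$

Substitute $\xi=R\zeta$. Then $R\,\Gamma_{ll'}$ is a sum, over signs $\sigma,\sigma'$, of four integrals $\int e^{iR\phi}\,\Xi\,d\zeta$ with phases

$$\phi(\zeta)=(z_{l'}-z_l)\cdot\zeta+(\sigma\rho_l-\sigma'\rho_{l'})|\zeta| .$$

The amplitudes $\Xi$ are supported in the annulus, and their derivatives of each order are uniformly bounded. There are three cases.

- If $\sigma\ne\sigma'$, then $|\nabla\phi|\ge1/2$. Integrating by parts $d+1$ times bounds the integral by $CR^{-d-1}$.
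- If $\sigma=\sigma'$ and $l\ne l'$, then $\phi/|z_l-z_{l'}|$ has bounded derivatives and a gradient of norm at least $1/2$. The same argument gives the bound $C(R|z_l-z_{l'}|)^{-d-1}$.
- If $\sigma=\sigma'$ and $l=l'$, then $\phi=0$. The integral is at least some $c_0>0$ once $K$ is large.

There are at most $Cw^{-d}$ centers, and $\sum_{l'\ne l}|z_l-z_{l'}|^{-d-1}\le Cw^{-d-1}$. The first two cases thus contribute at most $CK^{-d-1}$, in total absolute value, to each row of $R\,\Gamma$. For a large constant $K$, diagonal dominance gives $\Gamma\succeq(c_0/R)I$. □

**Lemma 8.** *There is $c_d>0$ with the following property. Let $x$ be a regular point at which $f$ is continuous. For large $m$, with probability at least $3/4$, the observations determine a subspace $W\subset\mathbb R^m$ of dimension at least $c_dk$ such that every $\beta\in W$ is supported on $\{j:x_j\in B(x,2r)\}$ and satisfies $|A\beta|^2\ge D|\beta|^2$.*

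*Proof.* Translate and scale so that $x=0$ and $r=1$. The density is then $(1+o(1))\kappa/v_d$, uniformly on $B(0,5)$. In this proof, $c$ and $C$ depend only on $d$.

*Step 1: deterministic balls.* For $|z|\le1$, define $\rho(z)$ by $\mu(B(z,\rho(z)))=\kappa$, and write $B_z$ for this ball. Then $\rho\to1$ uniformly.

For large $m$, the function $\rho$ is $1/2$-Lipschitz. Indeed, let $s=|z-z'|>0$ and $B'=B(z',\rho(z)+s/2)$. We have $\operatorname{vol}B'-\operatorname{vol}B_z\ge cs$ and $\operatorname{vol}(B'\triangle B_z)\le Cs$. Hence $\mu(B')>\kappa$, and so $\rho(z')\le\rho(z)+s/2$.

Let $\Lambda>4$ be a constant to be chosen, and put $w=\Lambda k^{-1/d}$. Choose $n$ disjoint pairs $(z_l,z'_l)$ of adjacent points of $w\mathbb Z^d\cap B(0,1/4)$, with $cw^{-d}\le n\le Cw^{-d}$. For $\zeta\in\mathbb R^d$, define $v(\zeta)\in\mathbb R^n$ by

$$v_l(\zeta)=1_{B_{z_l}}(\zeta)-1_{B_{z'_l}}(\zeta).$$

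Lemma 7 gives $\Sigma\doteq\int vv^\top d\mu\succeq c\kappa wI$.

We also have $|v(\zeta)|^2\le Cnw$ for all $\zeta$. To see this, suppose that $v_l(\zeta)\ne0$. The $3/2$-Lipschitz function $z\mapsto|\zeta-z|-\rho(z)$ then vanishes somewhere between $z_l$ and $z'_l$. So $B(z_l,w/2)$ lies in the set

$$\{z\in B(0,1):\ \big||\zeta-z|-\rho(z)\big|\le3w\}.$$

This set is contained in $B(\zeta,2)$. It meets each ray from $\zeta$ in length at most $12w$, because $\rho$ is $1/2$-Lipschitz. Its volume is therefore at most $Cw$, and at most $Cw^{1-d}\le Cnw$ indices $l$ are concerned.

*Step 2: sampling the columns.* Let $Y$ be the $n\times m$ matrix with columns $v(x_j)$. The vectors $\tilde v_j=\Sigma^{-1/2}v(x_j)$ are i.i.d., with $\mathbf E\tilde v_j\tilde v_j^\top=I$ and $|\tilde v_j|^2\le Cn/\kappa$. Thus

$$\mathbf E\Big\|\frac1m\sum_j\tilde v_j\tilde v_j^\top-I\Big\|_F^2\le\frac{\mathbf E|\tilde v_1|^4}m\le\frac{Cn^2}k\le C\Lambda^{-d}n .$$

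With probability at least $1-C\Lambda^{-d}$, this squared norm is at most $n/8$. In that case at least $n/2$ eigenvalues of $m^{-1}\sum_j\tilde v_j\tilde v_j^\top$ are at least $1/2$. Since $m\kappa w=\Lambda D$, we obtain

$$|Y^\top u|^2\ge c\Lambda D\,|u|^2\quad\text{on a subspace of dimension at least }n/2.\tag{5}$$

*Step 3: passing to the true neighborhoods.* Put $\tau=\sqrt\Lambda\,k^{-1/d}$. Call a grid point $z$ *good* if the following three conditions hold:

- its nearest observation $x_{i(z)}$ is within distance $\tau$;
- $|r_k(z)-\rho(z)|\le\tau$;
- the shell $\{\zeta:\big||\zeta-z|-\rho(z)\big|\le3\tau\}$ holds at most twice its expected number of observations, hence at most $Ck\tau=C\sqrt\Lambda D$.

The first condition fails with probability at most $\exp(-\Lambda^{d/2}/2)$. For the second, the counts in $B(z,\rho(z)\pm\tau)$ have variance at most $2k$, and their means differ from $k$ by at least $ck\tau$. So it fails with probability at most $C/(k\tau^2)\le C/\Lambda$, where we use $d\ge2$. The third fails with probability $o(1)$. By Markov's inequality, with probability at least $1-C/\Lambda$, all but at most $n/8$ pairs consist of two good points.

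For such a pair, let row $l$ of a matrix $Y'$ be row $i(z_l)$ of $A$ minus row $i(z'_l)$. Let the other rows of $Y'$ be zero. Since $2\tau<w$, no row of $A$ is used twice, and therefore

$$|Y'\beta|^2\le2|A\beta|^2 .\tag{6}$$

For a good point $z$, the ball $B(x_{i(z)},r_k(x_{i(z)}))$ differs from $B_z$ only inside the shell. Let $E$ equal $Y-Y'$ on the rows of good pairs and zero elsewhere. Then $\|E\|_F^2\le Cn\sqrt\Lambda D$. Hence $|E^\top u|^2\le8C\sqrt\Lambda D|u|^2$ on a subspace of codimension at most $n/8$.

Intersect this subspace with the one in (5) and with the vectors supported on good pairs. The intersection has dimension at least $n/4$, and on it

$$|Y'^\top u|\ge\big(c\Lambda^{1/2}-C\Lambda^{1/4}\big)\sqrt D\,|u| .$$

Choose $\Lambda=\Lambda(d)$ so that the bracket is at least $\sqrt2$ and the failure probabilities sum to at most $1/4$. Let $W$ be spanned by the right singular vectors of $Y'$ with singular value at least $\sqrt{2D}$. Then $\dim W\ge n/4\ge c_dk$, and (6) gives the required inequality. The support condition holds because it holds for the rows of $Y'$. □

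We now introduce a *Noise Assumption*.

**NA:** The set of points $x$ at which $f$ is continuous and $0<p(x)<1$ has positive $\mu$-measure.

**Theorem 3.** *(a) For every $\epsilon>0$, there are coefficients $\beta$ with $\|\beta\|^2\le Cm/k$ and $\limsup\mathbf E\,\varepsilon_{\mathcal S}(\beta)\le\varepsilon^*+\epsilon$.*

*(b) Under **NA**, there are coefficients $\bar\beta$ with $\|\bar\beta\|^2\le Cmk^{1/d}$ and $\limsup\mathbf E\,\varepsilon_{\mathcal S}(\bar\beta)<\varepsilon^*$.*

*Proof.* (a) By Lemma 1, $\min_{|u|\le M}L_q(u)\le H(q)+\eta_M$. Continuous functions are dense in $L^1(\mu)$. So there exist $M<b$ and a continuous $u:\mathbb R^d\to[-M,M]$ with $\int L_p(u)\,d\mu\le\varepsilon^*+\epsilon$.

Put $\beta_j=u(x_j)/k$. By (2), $\|\beta\|^2\le M^2m/k$. Since $k/m\to0$, we have $r_k(x_1)\to0$ in probability, and hence $h_\beta(x_1)-u(x_1)\to0$ in probability. Also $|h_\beta(x_1)|\le M$. Exchangeability and bounded convergence finish the proof.

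(b) Write $\varsigma=p(1-p)$. By **NA**, there is $s>0$ such that the set $\mathcal K$ of regular continuity points of $f$ with $f\ge s$ and $\varsigma\ge2s$ has positive volume.

For $x\in\mathcal K$, let $W_x$ be the space of Lemma 8 if that space exists and the last conclusion of Lemma 2 holds. Otherwise let $W_x=\{0\}$. The space $AW_x$ has the same dimension as $W_x$ and is supported on $\{i:x_i\in B(x,4r)\}$. Its orthogonal projector $\Pi^x$ has diagonal entries in $[0,1]$, so

$$\sum_i\Pi^x_{ii}\,\varsigma(x_i)\ge s\Big(\dim W_x-\#\{i:x_i\in B(x,4r),\ \varsigma(x_i)<s\}\Big).$$

By (3), the subtracted count has expectation $o(k)$. The left side thus has expectation at least $sc_dk/4$ for all $m\ge m(x)$.

For some $m_0$, the set $\{x\in\mathcal K:m(x)\le m_0\}$ has positive outer volume. Put $r_0=(\kappa/(v_ds))^{1/d}$, so that $r(x)\le r_0$ on $\mathcal K$. By a covering argument, this set contains a finite $9r_0$-separated family of at least $c/\kappa$ points. For these points, the spaces $W_x$ have disjoint supports, and so do the spaces $AW_x$. Let $W$ be the sum of the $W_x$, and let $\Pi$ be the orthogonal projector onto $AW$. For $m\ge m_0$,

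$$|A\beta'|^2\ge D|\beta'|^2\quad(\beta'\in W),\qquad\mathbf E\sum_i\Pi_{ii}\,\varsigma(x_i)\ge c_1m,\tag{7}$$

with $c_1>0$.

Take $\beta$ from (a) and put $\zeta_i=-y_i\psi'(y_ih_\beta(x_i))$. Both $\beta$ and $\Pi$ depend only on the observations. Given these, the $\zeta_i$ are independent and bounded. The two possible values of $\zeta_i$ differ by at least $|\psi'(0)|$, so its variance is at least $\psi'(0)^2\varsigma(x_i)$. By (7),

$$\mathbf E|\Pi\zeta|^2\ge c_1\psi'(0)^2m .$$

Choose $\beta'\in W$ with $A\beta'=\Pi\zeta/\omega$. Smoothness of $\psi$ gives

$$\varepsilon_{\mathcal S}(\beta+\beta')\le\varepsilon_{\mathcal S}(\beta)-\frac{|\Pi\zeta|^2}{2\omega m}.$$

By (2) and (7), $\|\beta'\|^2\le k|\zeta|^2/(\omega^2D)\le Cmk^{1/d}$. The constant $c_1$ does not depend on $\epsilon$. Take $\epsilon<c_1\psi'(0)^2/(2\omega)$ and $\bar\beta=\beta+\beta'$. □

## 4 Boosting nearest neighbors: the window of iterations

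Algorithm 1 is UNN with a greedy index chooser and a damping parameter $\lambda$.

> **Algorithm 1.** Greedy UNN$(\mathcal S,\psi,k,\lambda,T)$
>
> Start from $\alpha=0$ and repeat $T$ times:
>
> **[I.0]** With weights $w_i=-\psi'(y_ih_\alpha(x_i))$, pick $j$ maximizing $\big|\sum_iA_{ij}w_iy_i\big|/\sqrt{n_j}$.
>
> **[I.1]** Find $\delta$ minimizing $\sum_iA_{ij}\,\psi\big(y_i(h_\alpha(x_i)+\delta)\big)+\lambda n_j\delta^2/2$.
>
> **[I.2]** Add $\delta$ to $\alpha_j$.
>
> Return $\hat p=F(h_\alpha)$.

For $\lambda=0$, step [I.1] is the exact step of [1], and we allow it for the squared loss. For the logistic and Matsushita losses, the exact step is infinite whenever the examples that have $j$ as a neighbor all share a label, so some safeguard is needed (compare the smoothing in [2]). For these and other losses we take any fixed $\lambda>0$.

The proof uses only one property of the algorithm. Let

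$$\gamma(\alpha)\doteq\max_j\sqrt{m/n_j}\;|\partial_j\varepsilon_{\mathcal S}(\alpha)|$$

be the norm of the gradient that is dual to $\|\cdot\|$.

**Definition 1.** *A run $\alpha^0=0,\alpha^1,\dots$ is **greedy** if each step changes at most one coordinate and, for a constant $a\in(0,1]$ independent of $m$ and $t$,*

$$G_t\doteq\varepsilon_{\mathcal S}(\alpha^t)-\varepsilon_{\mathcal S}(\alpha^{t+1})\ge a\max\big\{\gamma(\alpha^t)^2,\ \|\alpha^{t+1}-\alpha^t\|^2\big\}.$$

Algorithm 1 is greedy. Indeed, the quadratic upper bound on $\psi$ gives

$$G_t\ge\frac{\gamma(\alpha^t)^2}{2(\omega+\lambda)}+\frac\lambda2\|\alpha^{t+1}-\alpha^t\|^2 ,$$

and for the squared loss with $\lambda=0$ we have $G_t=\gamma(\alpha^t)^2/4=\|\alpha^{t+1}-\alpha^t\|^2$. The definition also covers a fixed shrinkage factor, and index choosers that are optimal up to a constant factor.

The next lemma takes the place of the weak learning assumption. Its argument is standard for greedy algorithms and AdaBoost [19, 20].

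**Lemma 9.** *A greedy run satisfies $\|\alpha^t\|^2\le t\psi(0)/a$. Moreover, if $R>0$ and $\|\beta\|\le R$, then*

$$\varepsilon_{\mathcal S}(\alpha^T)\le\varepsilon_{\mathcal S}(\beta)+C\,(R^2/T)^{a/(2a+2)},$$

*where $C$ depends only on $a$ and $\psi(0)$.*

*Proof.* The first claim follows from $\sum_tG_t\le\psi(0)$ and the Cauchy–Schwarz inequality.

Put $\Delta_t=\varepsilon_{\mathcal S}(\alpha^t)-\varepsilon_{\mathcal S}(\beta)$ and $s_t=R+\sum_{t'<t}\sqrt{G_{t'}/a}$. By convexity,

$$\Delta_t\le\sqrt{G_t/a}\,\big(\|\alpha^t\|+\|\beta\|\big)\le(s_{t+1}-s_t)\,s_t .\tag{8}$$

We may assume that $\Delta_T>0$. Since $G_t=a(s_{t+1}-s_t)^2$, we have for $t<T$

$$\Delta_{t+1}\le\Delta_t\big(1-a(s_{t+1}/s_t-1)\big)\le\Delta_t\,(s_t/s_{t+1})^a .$$

Hence $s_t\le R(\psi(0)/\Delta_T)^{1/a}$. Using (8) again,

$$\psi(0)\ge\sum_{t<T}G_t\ge\frac{aT\Delta_T^{2+2/a}}{R^2\psi(0)^{2/a}} .\qquad\square$$

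We can now state the main result. The number of iterations $T$ may depend on the sample.

**Theorem 4.** *Consider any greedy run.*

*(i) Suppose that $T^-\le T\le T^+$ for deterministic sequences with $T^-k/m\to\infty$ and $T^+/(mk^{1/d})\to0$. Then $\mathbf E\,\mathrm{err}(\alpha^T)\to0$.*

*(ii) Suppose that **NA** holds and that $T\ge c\,mk^{1/d}$ for some $c>0$. Then $\liminf\mathbf E\,\mathrm{err}(\alpha^T)>0$.*

*(iii) Suppose that $\mu(p\notin\{0,\frac12,1\})>0$ and that $T\le Cm/k$ for some $C$. Then $\liminf\mathbf E\,\mathrm{err}(\alpha^T)>0$.*

*Proof.* By Lemma 9 and Theorem 3(a), every deterministic sequence $t=t_m$ with $tk/m\to\infty$ satisfies

$$\limsup\mathbf E\,\varepsilon_{\mathcal S}(\alpha^t)\le\varepsilon^* .\tag{9}$$

**(i)** The training risk is nonincreasing, so (9) with $t=T^-$ gives the same bound for $\alpha^T$. By Lemma 9, $\|\alpha^T\|^2\le CT^+=o(mk^{1/d})$. Theorem 2 applies.

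**(ii)** Suppose that $\mathbf E\,\mathrm{err}(\alpha^T)\to0$ along a subsequence, and restrict to it. Theorem 1 gives

$$\liminf\mathbf E\,\varepsilon_{\mathcal S}(\alpha^T)\ge\varepsilon^* .\tag{10}$$

Put $T_1=\lfloor cmk^{1/d}\rfloor$ and $T_0=\lfloor T_1/2\rfloor$. By (9) and (10), the nonnegative variable $G\doteq\varepsilon_{\mathcal S}(\alpha^{T_0})-\varepsilon_{\mathcal S}(\alpha^T)$ satisfies $\mathbf EG\to0$.

Some $t\in[T_0,T_1)$ has $G_t\le2G/T_1$. Take $\bar\beta$ from Theorem 3(b). Both $\|\alpha^t\|$ and $\|\bar\beta\|$ are at most $C\sqrt{T_1}$. The first inequality in (8) then gives

$$\varepsilon_{\mathcal S}(\alpha^T)\le\varepsilon_{\mathcal S}(\alpha^t)\le\varepsilon_{\mathcal S}(\bar\beta)+C\sqrt G .$$

Hence $\limsup\mathbf E\,\varepsilon_{\mathcal S}(\alpha^T)<\varepsilon^*$, which contradicts (10).

**(iii)** Suppose again that the estimator is consistent along a subsequence. Write $h=h_{\alpha^T}$ and $r=r(X)$. The vector $\alpha^T$ has at most $C/\kappa$ nonzero entries, and $\|\alpha^T\|^2\le C/\kappa$. By Lemma 6, the number of nonzero coefficients in $B(X,5r)$ is $O_P(1)$, and so is the sum of their absolute values.

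Apply Lemma 6 also to the measure $|F(h)-p|\,d\mu$. Together with (3), it gives

$$r^{-d}\int_{B(X,3r)}|F(h)-p(X)|\,dz\to0\quad\text{in probability.}\tag{11}$$

With a fixed positive probability, $p(X)$ lies in some compact subset of $(0,1)\setminus\{1/2\}$. For each large $m$, we can therefore select one outcome so that, along the selected outcomes:

- $p(X)$ stays in this compact set;
- the two $O_P(1)$ quantities are at most an integer $K$;
- the convergences in (11) and in Lemma 2 hold deterministically.

Translate and scale so that $X=0$ and $r=1$. On $B(0,3)$,

$$h(z)=\sum_{l\le K}u_l\,\mathrm I\big[|z-z_l|\le r_k(z)\big],\qquad|u_l|\le K,\quad|z_l|\le5,$$

and $r_k\to1$ uniformly. Pass to a subsequence along which all $u_l$ and $z_l$ converge and $p(X)\to q$. By (11), the limits satisfy

$$\sum_lu_l1_{B(z_l,1)}=F^{-1}(q)\ne0\quad\text{almost everywhere on }B(0,3).\tag{12}$$

Merge the terms with equal centers. Some ball with a nonzero coefficient meets the interior of $B(0,3)$. It cannot contain $B(0,3)$, so its sphere meets that interior in a set of positive surface measure. Since $d\ge2$, the other spheres meet this sphere in sets of surface measure zero. The sum therefore jumps across part of the sphere, which contradicts (12). □

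**Corollary 1.** *Suppose that $f$ is continuous almost everywhere and that $\mu(p\notin\{0,\frac12,1\})>0$. For deterministic $T$, greedy UNN estimates the posterior consistently if and only if*

$$\frac{Tk}{m}\to\infty\qquad\text{and}\qquad\frac{T}{mk^{1/d}}\to0 .$$

*Proof.* The hypotheses imply **NA**. Sufficiency is Theorem 4(i). If either condition fails, then (ii) or (iii) applies along a subsequence. □

The next corollary does not depend on any optimization algorithm.

**Corollary 2.** *Under **NA**, any coefficients with $\mathbf E[\varepsilon_{\mathcal S}(\alpha)-\inf_\beta\varepsilon_{\mathcal S}(\beta)]\to0$ satisfy $\liminf\mathbf E\,\mathrm{err}(\alpha)>0$.*

*Proof.* By Theorem 3(b), $\limsup\mathbf E\,\varepsilon_{\mathcal S}(\alpha)<\varepsilon^*$. Theorem 1 then excludes consistency along every subsequence. □

## 5 Discussion

**Linear schedules.** The simulations of [1] take $T$ to be a small multiple of $m$. Every such schedule lies inside the window, whatever the dimension and the growth of $k$. The ratio between the two ends of the window is $k^{1+1/d}$, which supports the view of [1] that UNN needs little tuning. The usual schedule $T=m^a$ with $a<1$, in contrast, underfits whenever $k=O(m^{1-a})$.

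**Running to convergence.** Fixed neighborhoods delay overfitting but do not prevent it. Corollary 1 of [1] recommends the optimal leveraged rule and prescribes a number of iterations of order at least $m\max_jn_j\ge mk$. This is beyond the window for every $d\ge2$, and by our Corollary 2 the optimal rule is itself inconsistent. The Gaussian mixtures simulated in [1] satisfy the hypotheses of both corollaries.

**Scope.** For losses that are not strongly convex, Theorem 4 relies on damping, although Theorem 1 and Corollary 2 do not. We have not treated the exponential loss, dimension one, or training with each example removed from its own neighborhood. Inside the window, consistency of the posteriors implies that $\operatorname{sign}h$ attains the Bayes classification error. We make no claim about that error outside the window.

## 6 Conclusion

Boosted nearest neighbors estimate posteriors consistently exactly when $m/k\ll T\ll mk^{1/d}$. Below this window, too few neighborhoods carry weight to represent even a locally constant posterior. At its upper end, the algorithm reaches a constant fraction of the singular directions of the neighbor matrix and fits label noise, which always harms the estimates at new observations. It remains open whether undamped logistic steps have the same window, and whether the classifier can stay consistent after the posteriors have ceased to be.
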